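\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.8cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\LL}{L^2(\mathbb R_+)}
\newcommand{\HH}{\mathcal H}
\newcommand{\HE}{\widehat H^0(\mathbb R^2)}
\newcommand{\RT}{\mathcal R_T}
\newcommand{\RR}{\mathbf R_T}

\title{An Elementary Proof of Approximate Controllability\\
for the Heat Equation on a Half-Plane\\
with a Point-Wise Neumann Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The control system $w_t=\Delta w$, $w_{x_1}(0,x_2,t)=u(t)\delta(x_2)$, $x_1>0$,
$x_2\in\R$, $t\in(0,T)$, with $u\in L^\infty(0,T)$ is considered. Fardigola and Khalina
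proved that the $L^2$-closure of the set of its end states reachable from $0$ is the
space of radial $L^2$-functions. A short direct proof of this theorem is given. Short
pulses produce every sufficiently narrow centred Gaussian in the limit, and the
exponential series combines these Gaussians into an approximation of the indicator of
any centred disc. No Fourier or Hankel analysis, special functions, duality, analytic
continuation, or completeness theorem for polynomials or exponentials is needed. The same
series gives explicit controls with an error estimate, and it shows that no nonzero
initial state in $L^2$ is null-controllable. An example is included.

\medskip
\noindent\emph{Key words:} heat equation, approximate controllability, half-plane,
point-wise control, Phragm\'en's discontinuous factor.
\end{abstract}

\section{Introduction}\label{s1}

This paper deals with approximate controllability of the heat equation on a half-plane
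when heat is supplied or removed at one boundary point. On unbounded domains, boundary
control of the heat equation behaves quite differently from the bounded case.

In \cite{MZ1,MZ2}, Micu and Zuazua established the lack of null-controllability on a
half-line and on a half-space. In \cite{KO}, Kalimeris and \"Ozsar\i{} gave a short proof
of the existence of states that are not null-controllable there, based on the theorem on
bounded moments \cite[p.~167]{Y}.

In \cite{FK1}, Fardigola and Khalina proved approximate controllability on a half-axis
under a Dirichlet control. In \cite{FK2} and \cite{FK}, they treated a half-plane with a
point-wise control in the Dirichlet and the Neumann condition, respectively. The system
of \cite{FK} is
\begin{align}
&w_t=\Delta w, && x_1>0,\ x_2\in\R,\ t\in(0,T),\label{eq}\\
&w_{x_1}(0,x_2,t)=u(t)\delta(x_2), && x_2\in\R,\ t\in(0,T),\label{bc}\\
&w(x,0)=w^0(x), && x_1>0,\ x_2\in\R,\label{ic}
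\end{align}
where $T>0$, $w^0\in L^2((0,+\infty)\times\R)$, $\delta$ is the Dirac distribution, and
$u\in L^\infty(0,T)$ is the control. The main theorem of that paper
\cite[Theorem~3.13]{FK} states that the closure of the set of states reachable from $0$
is the space of radial $L^2$-functions. Our purpose is to prove it in a simpler way.

In Section~\ref{s2}, the notation is fixed and an elementary inequality is recorded.

In Section~\ref{s3}, the end states are written as Laplace integrals, and the following
results are stated:
\begin{enumerate}
\item[1)] the main theorem and the resulting criterion of approximate controllability
(Theorems~\ref{main} and~\ref{crit});
\item[2)] a formula for approximating controls, with an error estimate
(Theorem~\ref{expl});
\item[3)] the lack of controllability to the origin (Theorem~\ref{null}).
\end{enumerate}

In Section~\ref{s4}, the density argument is carried out (Theorem~\ref{dense}). This
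argument, Lemma~\ref{lem}, and the change of variable \eqref{uv} make up the whole proof
of the main theorem. Items 2) and 3) are supplements and play no part in it.

In Section~\ref{s5}, Theorem~\ref{expl} is applied to an example.

In Section~\ref{s6}, the theorems of Section~\ref{s3} are proved.

Theorems~\ref{main}, \ref{crit}, and~\ref{null} are Theorems 3.13--3.15 of \cite{FK},
with the same hypotheses. The results of \cite{FK} on controls bounded by a prescribed
constant are not revisited. The proof of the main theorem in \cite{FK} passes to a
Hankel-type transform, computes this transform on the Laguerre functions, uses their
completeness, and approximates derivatives of $\delta$ by finite differences. We remain
in the physical variables. There the kernels $e^{-s|x|^2}$ available to the control are
those with $s\ge 1/(4T)$, and \emph{every positive integer power of such a kernel is
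again such a kernel}. Therefore, for $b>0$, the function
\[
1-\exp\bigl(-e^{s(b-|x|^2)}\bigr)
=\sum_{k=1}^\infty\frac{(-1)^{k-1}e^{ksb}}{k!}\,e^{-ks|x|^2}
\]
is approximately reachable. As $s\to\infty$, it tends to the indicator of the disc
$|x|^2<b$.

The standard alternative to the method of \cite{FK} is duality. The profile of a radial
function orthogonal to all reachable states has a Laplace transform vanishing on a
half-line, and one then quotes Lerch's uniqueness theorem \cite{L}. However, the case of
Lerch's theorem needed here is just the dual form of the density to be proved. It is
usually derived from the Weierstrass approximation theorem, or from analytic continuation
and Fourier uniqueness. The proof below requires neither the dual problem nor any of
these theorems.

Both of our tools are classical. The function $1-\exp(-e^z)$ is Phragm\'en's
discontinuous factor \cite{P}. It is used to prove the theorem on bounded moments and
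Lerch's theorem in \cite[Chap.~VI, \S5]{Y}, following Mikusi\'nski. Steps 2 and 3 in the
proof of Theorem~\ref{dense} are a direct $L^2$ form of that idea, and the proof of
Theorem~\ref{null} adapts the bounded moments argument (cf.\ \cite{KO}). The substitution
that turns a heat potential into a Laplace integral is known from the study of reachable
spaces, see \cite{AHS} and \cite[Section~2]{O}. The reduction to the variable $|x|^2$ is
taken from \cite{FK}. Our contribution is the use of Phragm\'en's factor to build
approximately reachable states, together with the controls that result from it.

\section{Notation and preliminary results}\label{s2}

Put $\R_+=(0,+\infty)$, and write $\|\cdot\|$ for the norm of $\LL$. For $s>0$ and
$b>0$, let $e_s(r)=e^{-sr}$, $r\in\R_+$, and let $\chi_b$ be the indicator of $(0,b)$.
Note that $\|e_s\|=(2s)^{-1/2}$.

As in \cite{FK}, $\HE$ is the space of functions in $L^2(\R^2)$ that are even in $x_1$,
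and
\[
\HH=\bigl\{f\ \big|\ \exists g\in\LL\quad f(x)=g(|x|^2)\ \text{a.e. in }\R^2\bigr\}.
\]
For such $f$ and $g$, put $\Psi f=g$. In polar coordinates we get
\begin{equation}\label{iso}
\|f\|_{L^2(\R^2)}=\sqrt\pi\,\|\Psi f\|,\qquad f\in\HH.
\end{equation}
Hence $\Psi$ is an isomorphism of $\HH$ onto $\LL$, and $\HH$ is a closed subspace of
$\HE$.

Phragm\'en's factor is the function
\begin{equation}\label{P}
P(z)=1-\exp(-e^z)=\sum_{k=1}^\infty\frac{(-1)^{k-1}}{k!}\,e^{kz},\qquad z\in\R.
\end{equation}
Let $\theta(z)=1$ for $z>0$ and $\theta(z)=0$ for $z\le0$.

\begin{lemma}\label{lem}
We have $|P(z)-\theta(z)|\le e^{-|z|}$, $z\in\R$.
\end{lemma}

\begin{proof}
Put $y=e^z$. For $z\le0$, use $0\le1-e^{-y}\le y$. For $z>0$, use $0\le e^{-y}\le1/y$.
\end{proof}

\section{Problem formulation and main results}\label{s3}

The results of \cite{FK} are formulated for the even extension of
\eqref{eq}--\eqref{ic} in $x_1$, that is, for the system
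\begin{equation}\label{sys}
W_t=\Delta W-2u(t)\delta(x),\quad x\in\R^2,\ t\in(0,T),\qquad W(\cdot,0)=W^0\in\HE,
\end{equation}
with $W(\cdot,t)\in\HE$ and $W_t(\cdot,t)\in H^{-2}(\R^2)$. We use the same formulation.
Let $K_t(x)=(4\pi t)^{-1}e^{-|x|^2/(4t)}$. By the classical Poisson formula, the end
state of \eqref{sys} is
\begin{equation}\label{sol}
W(\cdot,T)=K_T*W^0+\mathcal W_u,\qquad
\mathcal W_u(x)=-\frac1{2\pi}\int_0^Te^{-\frac{|x|^2}{4\xi}}\,u(T-\xi)\,\frac{d\xi}{\xi}.
\end{equation}
The reachability set is
\begin{equation}\label{reach}
\RT(W^0)=\bigl\{K_T*W^0+\mathcal W_u\ \big|\ u\in L^\infty(0,T)\bigr\}
=K_T*W^0+\RT(0).
\end{equation}

\begin{definition}
A state $W^0\in\HE$ is called controllable to $W^T\in\HE$ in time $T$ if
$W^T\in\RT(W^0)$. It is called approximately controllable to $W^T$ in time $T$ if
$W^T\in\overline{\RT(W^0)}$, the closure being taken in $\HE$.
\end{definition}

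Put $a=1/(4T)$. The formula
\begin{equation}\label{uv}
u(t)=-2\pi\,v\Bigl(\frac1{4(T-t)}\Bigr),\qquad t\in(0,T),
\end{equation}
defines a bijection between $v\in L^\infty(a,+\infty)$ and $u\in L^\infty(0,T)$. Setting
$s=1/(4\xi)$ in \eqref{sol}, we obtain
\begin{equation}\label{Lam}
\mathcal W_u(x)=(\Lambda v)(|x|^2),\qquad\text{where}\quad
(\Lambda v)(r)=\int_a^\infty e^{-sr}v(s)\,\frac{ds}{s},\quad r\in\R_+.
\end{equation}
Since $\int_a^\infty\|e_s\|\,ds/s<\infty$, Minkowski's inequality gives
$\Lambda v\in\LL$. Thus,
\begin{equation}\label{RR}
\RT(0)\subset\HH\qquad\text{and}\qquad
\RR:=\Psi\RT(0)=\bigl\{\Lambda v\ \big|\ v\in L^\infty(a,+\infty)\bigr\}.
\end{equation}

\subsection{Approximate controllability}

We begin with the main theorem and its consequence.

\begin{theorem}\label{main}
For every $T>0$, we have $\overline{\RT(0)}=\HH$.
\end{theorem}

\begin{theorem}\label{crit}
Let $T>0$ and $W^0,W^T\in\HE$. Then $W^0$ is approximately controllable to $W^T$ in time
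$T$ iff $W^T-K_T*W^0\in\HH$.
\end{theorem}

The argument in \cite{FK} also constructs controls, and so does ours. Put
\[
m(y)=\frac1{\ln2}\sum_{\substack{k\in\mathbb N\\ y/2<k<y}}\frac{(-1)^{k-1}}{k!},
\qquad y>0,
\]
where an empty sum equals $0$.

\begin{theorem}\label{expl}
Let $T>0$, $W^0,W^T\in\HE$, $W^T-K_T*W^0\in\HH$, and $g=\Psi(W^T-K_T*W^0)$. Let
$g^*=\sum_{j=1}^Nc_j\chi_{b_j}$, $b_j>0$, be any step function, and let
$\lambda\ge1/(4T)$. Then the control
\begin{equation}\label{ctrl}
u(t)=-2\pi\,m\Bigl(\frac1{4\lambda(T-t)}\Bigr)
\sum_{j=1}^Nc_j\exp\frac{b_j}{4(T-t)},\qquad t\in(0,T),
\end{equation}
belongs to $L^\infty(0,T)$, and the corresponding solution of \eqref{sys} satisfies
\begin{equation}\label{err}
\|W(\cdot,T)-W^T\|_{L^2(\R^2)}
\le\sqrt\pi\Bigl(\|g-g^*\|+\frac1{\sqrt\lambda}\sum_{j=1}^N|c_j|\Bigr).
\end{equation}
\end{theorem}

The right-hand side of \eqref{err} is made arbitrarily small by choosing first $g^*$ and
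then $\lambda$. Theorems~\ref{main}--\ref{expl} are proved in Section~\ref{s6}.

\subsection{Lack of controllability to the origin}

By Theorem~\ref{crit}, every radial state is approximately controllable to $0$. Exact
controllability to $0$ fails for all nonzero states.

\begin{theorem}\label{null}
Let $T>0$ and $W^0\in\HE$. If $0\in\RT(W^0)$, then $W^0=0$.
\end{theorem}

This theorem is also proved in Section~\ref{s6}.

\section{Properties of the set $\RR$}\label{s4}

\begin{theorem}\label{dense}
For every $T>0$, we have $\overline{\RR}=\LL$.
\end{theorem}

\begin{proof}
By \eqref{RR}, $\overline{\RR}$ is a closed linear subspace of $\LL$. Let $s\ge a$ and
$b>0$.

\emph{Step 1.} Let $h>0$. Take $v(\tau)=\tau/h$ on $(s,s+h)$ and $v=0$ elsewhere. Then
\[
(\Lambda v)(r)=\frac1h\int_s^{s+h}e^{-\tau r}\,d\tau
\]
lies between $e^{-(s+h)r}$ and $e^{-sr}$. Letting $h\to0^+$, we get
$e_s\in\overline{\RR}$ by dominated convergence.

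\emph{Step 2.} Put $p_{s,b}(r)=P(s(b-r))$, $r\in\R_+$. By \eqref{P},
\[
p_{s,b}=\sum_{k=1}^\infty\frac{(-1)^{k-1}e^{ksb}}{k!}\,e_{ks}.
\]
This series converges in $\LL$ because $\|e_{ks}\|\le\|e_s\|$. Since $ks\ge a$, its terms
belong to $\overline{\RR}$ by Step~1. Hence $p_{s,b}\in\overline{\RR}$.

\emph{Step 3.} By Lemma~\ref{lem},
\begin{equation}\label{key}
\|p_{s,b}-\chi_b\|^2\le\int_{-\infty}^\infty e^{-2s|b-r|}\,dr=\frac1s.
\end{equation}
Letting $s\to\infty$, we get $\chi_b\in\overline{\RR}$ for all $b>0$. Thus
$\overline{\RR}$ contains all step functions, and these are dense in $\LL$.
\end{proof}

The controls \eqref{ctrl} come from the following observation: an average of $p_{s,b}$
over $s$ belongs to $\RR$ itself.

\begin{lemma}\label{avg}
Let $b>0$, $\lambda\ge a$, and $v_{\lambda,b}(s)=m(s/\lambda)e^{bs}$, $s>a$. Then
\[
\|v_{\lambda,b}\|_{L^\infty(a,+\infty)}\le\frac{\exp(e^{2\lambda b})}{\ln2}
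\qquad\text{and}\qquad
\|\Lambda v_{\lambda,b}-\chi_b\|\le\frac1{\sqrt\lambda}.
\]
\end{lemma}

\begin{proof}
The $k$-th term is present in $m(s/\lambda)$ exactly when $k\lambda<s<2k\lambda$, and
then $e^{bs}\le e^{2k\lambda b}$. Summing over $k$ gives the first estimate. The same
bound justifies term-wise integration, and $(k\lambda,2k\lambda)\subset(a,+\infty)$.
Replacing $s$ by $ks$ in the $k$-th integral, we obtain
\[
(\Lambda v_{\lambda,b})(r)
=\frac1{\ln2}\sum_{k=1}^\infty\frac{(-1)^{k-1}}{k!}
\int_{k\lambda}^{2k\lambda}e^{s(b-r)}\,\frac{ds}s
=\frac1{\ln2}\int_\lambda^{2\lambda}p_{s,b}(r)\,\frac{ds}s.
\]
Since $ds/(s\ln2)$ is a probability measure on $(\lambda,2\lambda)$, the second estimate
follows from \eqref{key} and Minkowski's inequality.
\end{proof}

\section{Example}\label{s5}

We apply Theorem~\ref{expl} to the data considered in \cite[Section~5]{FK}.

\begin{example}
Let
\[
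W^0(x)=\frac12\Bigl(e^{-\frac{|x|^2}{6T}}+e^{-\frac{|x|^2}{3T}}\Bigr),\qquad
W^T(x)=\frac3{14}\,e^{-\frac{|x|^2}{7T}},\qquad x\in\R^2.
\]
Since $K_T*e^{-|\cdot|^2/c}=\frac c{c+4T}\,e^{-|\cdot|^2/(c+4T)}$ for $c>0$, we have
\[
g(r)=-\frac3{10}\,e^{-\frac r{10T}},\qquad \|g\|=\frac3{10}\sqrt{5T}.
\]
For $N\in\mathbb N$, put $b_j=10Tj/\sqrt N$, $j=0,\dots,N$, and $\lambda=N/T$. Take
$c_j=g(b_j)-g(b_{j+1})$ for $1\le j<N$ and $c_N=g(b_N)$. Then
$\sum_{j=1}^N|c_j|=|g(b_1)|<3/10$. The function $g^*$ equals $g(b_j)$ on $(b_{j-1},b_j)$
and vanishes on $(b_N,+\infty)$. On $(0,b_N)$, we have $|g-g^*|\le|g|/\sqrt N$. In
addition, $\|g\|_{L^2(b_N,+\infty)}=e^{-\sqrt N}\|g\|\le\|g\|/\sqrt N$. By \eqref{err},
the control \eqref{ctrl} gives
\[
\|W(\cdot,T)-W^T\|_{L^2(\R^2)}
\le\frac{3\sqrt\pi}{10}\bigl(2\sqrt5+1\bigr)\sqrt{\frac TN}<3\sqrt{\frac TN}.
\]
The bound on the size of this control given by Lemma~\ref{avg} grows very fast with $N$,
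and no numerical advantage over the controls of \cite{FK} is claimed.
\end{example}

\section{Proofs of theorems}\label{s6}

\begin{proof}[Proof of Theorem~\ref{main}]
By \eqref{iso}, \eqref{RR}, and Theorem~\ref{dense}, we have
$\overline{\RT(0)}=\Psi^{-1}\overline{\RR}=\Psi^{-1}\LL=\HH$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{crit}]
By \eqref{reach} and Theorem~\ref{main}, we have $\overline{\RT(W^0)}=K_T*W^0+\HH$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{expl}]
Under \eqref{uv}, the control \eqref{ctrl} corresponds to
$v=\sum_{j=1}^Nc_jv_{\lambda,b_j}$. By Lemma~\ref{avg}, $v$ is bounded and
$\|\Lambda v-g^*\|\le\lambda^{-1/2}\sum_{j=1}^N|c_j|$. By \eqref{sol} and \eqref{Lam},
$W(\cdot,T)-W^T=\Psi^{-1}(\Lambda v-g)$. Now \eqref{err} follows from \eqref{iso} and the
triangle inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{null}]
Let $K_T*W^0+\mathcal W_u=0$ for some $u\in L^\infty(0,T)$. Applying the unitary Fourier
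transform $\mathcal F$ and multiplying by $e^{T|\sigma|^2}$, we get
\[
(\mathcal FW^0)(\sigma)=\frac1\pi\,G(|\sigma|^2),\qquad\text{where}\quad
G(\rho)=\int_0^Te^{t\rho}u(t)\,dt.
\]
Hence $G\in\LL$. Fix $b\in(0,T)$. For $s>0$, the series \eqref{P} with $z=s(t-b)$
converges uniformly in $t\in[0,T]$, so
\[
I(s):=\int_0^TP(s(t-b))\,u(t)\,dt
=\sum_{k=1}^\infty\frac{(-1)^{k-1}}{k!}\,e^{-ksb}\,G(ks).
\]
As a function of $s$, the $k$-th term has norm at most $\|G\|/k!$ in $\LL$. Therefore
$I\in\LL$. On the other hand, Lemma~\ref{lem} gives
\[
\Bigl|I(s)-\int_b^Tu(t)\,dt\Bigr|\le\frac2s\,\|u\|_{L^\infty(0,T)},\qquad s>0.
\]
A function in $\LL$ cannot have a nonzero limit at infinity. Thus $\int_b^Tu(t)\,dt=0$
for all $b\in(0,T)$. It follows that $u=0$, $G=0$, and $W^0=0$.
\end{proof}

\end{document}
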